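# How Far Can the Family of Test Databases Shrink? Tight Bounds for Query Containment with Nulls

Claude

*Autonomous unpublished manuscript*

## Abstract

Containment of conjunctive queries over databases with SQL nulls can be decided by evaluating the containing query over test databases. Sternbach and Cohen showed that $2^k$ databases suffice, where $k$ is the number of *toggled* variables.

We determine how far this number can be lowered. A family computed in advance in polynomial time needs $2^{k-1}$ databases in the worst case, for every $k\ge2$ and already for one output column, unless P = NP. Far fewer suffice when tests are chosen adaptively and each test reports the cell from which every output null was read. One output column then takes at most $k+1$ tests. For two columns, $\Theta(3^{k/3})$ tests are necessary and sufficient, and for $r$ columns the optimal base is $2-\Theta(1/r)$. These lower bounds are unconditional for testers that access the containing query only through such tests. For two columns and a containing query of bounded treewidth, a randomized algorithm runs in time $3^{k/3}$ up to a polynomial factor. Any smaller base would give a base below $2$ for satisfiability of arbitrary Boolean formulas.

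## 1 Introduction

A query $q$ is *contained* in a query $q'$ if every answer of $q$ is an answer of $q'$, over every database. For conjunctive queries over ordinary databases, one evaluation of $q'$ settles the question [2]. With SQL nulls the problem becomes $\Pi_2^p$-complete, and the characterization of Farré et al. [4] evaluates $q'$ over all null versions of a canonical database.

Sternbach and Cohen [17] showed that only certain *toggled* variables of $q$ have to be tried both as null and as non-null. With $k$ toggled variables, this leaves $2^k$ test databases. They give no lower bound on this number. A better test might choose its null versions more carefully, use databases of another shape, or let the outcome of one evaluation guide the next.

**Contributions.** We show that in the worst case the first two options save at most a factor of two, unless P = NP (Section 4). The third saves an exponential factor, provided that each evaluation is *traced*: it reports where the nulls of an answer came from. We determine the optimal number of traced tests, which depends on the output arity $r$ (Section 5).

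| Output arity | Family computed in advance | Adaptive traced tests |
|---|---|---|
| $r=1$ | $2^{k-1}$ or $2^{k-1}+1$ | at most $k+1$ |
| $r=2$ | between $2^{k-1}$ and $2^k$ | $\Theta(3^{k/3})$ |
| fixed $r\ge3$ | between $2^{k-1}$ and $2^k$ | $\gamma_r^{k+o(k)}$, where $\gamma_r=2-\Theta(1/r)$ |

The lower bounds in the middle column concern polynomial-time algorithms that read both queries, and they assume P ≠ NP. Those in the right column are unconditional, and they concern testers that access $q'$ only through tests. Both allow arbitrary test databases.

The main result is the bound for two columns, whose base is $3^{1/3}\approx1.4423$. Its proof uses a random search in which variables compete for weight. When $q'$ has bounded treewidth, the search also achieves this base in running time. A reduction from formula satisfiability gives evidence that the base is then optimal even for algorithms that read $q'$. As a by-product, containment with nulls is NP-complete for one output column and $\Pi_2^p$-complete for two. The main text explains each argument, and Appendix A contains the complete proofs.

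## 2 Formal Framework

**Databases and Queries.** We use the model of [17], without comparisons. A database is a finite set of rows with entries in $\mathbb Q\cup\{\bot\}$. A query $q(\bar x)$ is a conjunction of relational atoms over variables, and every head variable occurs in an atom. The length of $\bar x$ is the *output arity*. The schema is part of the input.

A *join variable* occurs at least twice in the atoms. A *satisfying valuation* over $D$ maps every atom to a row of $D$ and no join variable to $\bot$. The result $q(D)$ consists of the images of $\bar x$ under satisfying valuations, and it may contain nulls. We write $q\subseteq_\bot q'$ if $q(D)\subseteq q'(D)$ for all $D$. The *treewidth* of a query is that of the graph joining variables that share an atom.

**Toggled Variables.** Fix $q(\bar x)$ and $q'(\bar x')$ of output arity $r$. A *position* is a relation symbol together with a column. A non-join variable of $q$ is *covered* if its position is the only position of some head variable of $q'$. It is *toggled* if, in addition, this position is the only position of some join variable of $q'$. Let $V_t$ be the set of toggled variables, and let $k=|V_t|$. Let $V_n$ be the set of non-join variables of $q$ that are neither covered nor in the head.

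For $V\subseteq V_t$, let $\theta_V$ map $V\cup V_n$ to $\bot$ and the other variables of $q$ to distinct constants. Let $D_V$ be the image of the atoms of $q$ under $\theta_V$. We say that $V$ *passes* if $\theta_V(\bar x)\in q'(D_V)$, and that it *fails* otherwise.

**Theorem 2.1** ([17, Theorem 3.3]). *$q\subseteq_\bot q'$ if and only if every $V\subseteq V_t$ passes.*

**Generators.** A *generator* reads $q$ and $q'$ and outputs a family of databases. It must guarantee that $q\subseteq_\bot q'$ whenever $q(D)\subseteq q'(D)$ for every $D$ in the family.

**Traced Tests.** Let $h$ be a satisfying valuation of $q'$ with output $\bar a$. If $a_i=\bot$, then $x'_i$ occurs exactly once in the atoms, so $h$ reads this null from one cell of the database. The *trace* of $h$ names this cell for each null of $\bar a$. An SQL engine supplies it if the row identifiers of at most $r$ atoms are added to the select list.

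A *tester* is given $q$, $V_t$ and $V_n$. It submits databases of its choice, one at a time. For each $\bar a\in q(D)$, the reply to $D$ either reports that $\bar a\notin q'(D)$ or gives the trace of some valuation of $q'$ with output $\bar a$. The tester must decide containment whichever valuations are reported. Let $\tau_r(k)$ be the least worst-case number of databases submitted by a deterministic tester, over pairs with output arity $r$ and $k$ toggled variables.

## 3 From Null Patterns to Set Families

### 3.1 What a Passing Test Reveals

Write $[T,M]=\{N: T\subseteq N\subseteq M\}$. Given a set family $\mathcal F$, a *blocker* of $M$ is a set $T\subseteq M$ such that $[T,M]$ contains no member of $\mathcal F$.

Let $H$ be the set of toggled head variables of $q$, and let $U=V_t\setminus H$. For each of the at most $2^r$ sets $C\subseteq H$, define
$$\mathcal F_C=\{N\subseteq U : C\cup N\text{ fails}\}.$$
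By Theorem 2.1, containment holds exactly when all these families are empty.

**Lemma 3.1.** *Let $M\subseteq U$, and suppose that $C\cup M$ passes. Any trace of $\theta_{C\cup M}(\bar x)$ over $D_{C\cup M}$ yields, in polynomial time, a blocker of $M$ for $\mathcal F_C$. Its size is at most the number of nulls in that tuple, and hence at most $r$.*

Replacing a null by a constant does no harm to the joins of the reported valuation. It can spoil only the output, which uses at most $r$ nulls.

### 3.2 Prescribing the Failing Patterns

All our lower bounds use one construction. Fix $r\ge1$ and a nonempty ordered set $U$ of variables. A *rule* is a pair $(T,J)$ of subsets of $U$ with $|T|\le r$. It *fires* on $N\subseteq U$ if $T\subseteq N$ and $J\cap N=\emptyset$.

A *specification* $F$ is a formula over binary $\wedge$ and $\vee$ whose leaves are rules or literals over auxiliary Boolean variables. We require that at most one child of each $\wedge$-node contains a rule with $T\ne\emptyset$. We say that $F$ *accepts* $N$ if it is satisfiable once the rules that fire on $N$ are set to true and the others to false.

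Acceptance is witnessed by a *proof tree*, which keeps both children of an $\wedge$-node and one true child of an $\vee$-node. At most one rule in a proof tree has $T\neq\emptyset$. We say that $F$ accepts $N$ *via* this $T$, or via $\emptyset$ if there is no such rule.

Let $W=U\cup\{x_1,\dots,x_r\}$. The query $q_U(x_1,\dots,x_r)$ has the variables of $W$, two variables named $\mathbf 0$ and $\mathbf 1$, and a label variable $\ell_v$ for each $v\in W$. Its atoms are:

- $R(\mathbf 0,\mathbf 0)$, and $R(\ell_v,v)$ for all $v\in W$;
- $S_v(\mathbf 1,\ell_v)$, $S_v(\mathbf 0,\mathbf 0)$ and $S_v(\mathbf 0,\ell_u)$ for all $u,v\in W$;
- $\mathrm{True}(\mathbf 1)$, and the truth tables of $\mathrm{And}$, $\mathrm{Or}$ and $\mathrm{Not}$ over $\mathbf 0,\mathbf 1$.

Let $F^+=F\vee(\emptyset,\{x_1\})\vee\dots\vee(\emptyset,\{x_r\})$, where the added leaves are treated as rules over $W$. The query $q'_F(x'_1,\dots,x'_r)$ has the following atoms:

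- $R(t_i,x'_i)$ for $i\le r$;
- gate atoms that evaluate $F^+$, with $\mathrm{True}$ applied to the root. Their inputs are the auxiliary variables and a separate *switch* variable for each rule leaf;
- for a leaf $(\{v_1<\dots<v_j\},J)$ with switch $z$, the atoms $S_{v_i}(z,t_i)$ for $i\le j$;
- for the same leaf and each $v\in J$, the atoms $S_v(z,f)$, $R(f,y)$, $R(f',y)$, with fresh $f,f',y$.

The *pattern* of a satisfying valuation $\nu$ of $q_U$ is $N_\nu=\{v\in U:\nu(v)=\bot\}$. For $T=\{v_1<\dots<v_j\}$, put $v_i=x_i$ for $i>j$. The *$T$-trace of $\nu$* names, for each null column $i$ of $\nu(\bar x)$, the second cell of the row $R(\nu(\ell_{v_i}),\nu(v_i))$. Write $\bar\bot=(\bot,\dots,\bot)$.

**Lemma 3.2.** *The pair $(q_U,q'_F)$ has $V_t=W$ and $V_n=\emptyset$. Moreover:*

1. *Let $\nu$ be a satisfying valuation of $q_U$ over any database $D$. If $\nu(\bar x)\ne\bar\bot$, then $q'_F$ returns $\nu(\bar x)$ with the $\emptyset$-trace of $\nu$. If $\nu(\bar x)=\bar\bot$ and $F$ accepts $N_\nu$ via $T$, then $q'_F$ returns $\bar\bot$ with the $T$-trace of $\nu$.*
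2. *$q_U\subseteq_\bot q'_F$ if and only if $F$ accepts every $N\subseteq U$.*
3. *If $F$ has no auxiliary variables, then $q'_F$ has treewidth at most $r+2$.*

A switch that is on copies the variables of $T$ to the output, so they must be null. It also places the join variable $y$ on each variable of $J$, so those must be non-null.

## 4 Families Computed in Advance

For a single pair of queries, one counterexample is a complete family, and if P = NP it can be found in polynomial time. A lower bound for generators therefore has to assume P ≠ NP. This assumption is also sufficient.

**Theorem 4.1.** *Fix $k\ge2$ and $r\ge1$, and consider the pairs with output arity $r$ and $k$ toggled variables. If a polynomial-time generator always outputs fewer than $2^{k-1}$ databases for these pairs, then P = NP. For $r=1$, there is a polynomial-time generator that outputs at most $2^{k-1}+1$ databases.*

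The proof attaches a Boolean formula to each of $2^{k-1}$ patterns. If exactly one formula is satisfiable, then every counterexample database displays its pattern. A smaller family leaves out some pattern, and so identifies a formula that can safely be discarded. Repeated discarding solves SAT.

## 5 Adaptive Tests

### 5.1 Searching with Blockers

Lemma 3.1 reduces containment to at most $2^r$ instances of a search problem. There is an unknown family $\mathcal F$ of subsets of an $n$-element set $U$, where $n\le k$. A *probe* of $M\subseteq U$ either reports that $M\in\mathcal F$ or returns a blocker of $M$ of size at most $r$. Blockers may be chosen adversarially. Each probe costs one test.

For $r=2$ we use the following *merge search*. Give every $u\in U$ the weight $w_u=1$, and repeat:

1. Probe $M=\{u:w_u>0\}$. Stop if $M\in\mathcal F$ or the blocker is empty.
2. If the blocker is $\{u\}$, set $w_u=0$.
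3. If the blocker is a pair $\{u,v\}$, give the whole weight $w_u+w_v$ to $u$ with probability $w_u/(w_u+w_v)$, and to $v$ otherwise. The other element gets weight $0$.

Let $\pi(n,s)$ be the largest product of $s$ nonnegative integers whose sum is at most $n$, with $\pi(n,0)=1$.

**Lemma 5.1.** *Merge search makes at most $n+1$ probes. For every $N\in\mathcal F$, it stops at a member of $\mathcal F$ containing $N$ with probability at least $1/\pi(n,|N|)$. Furthermore, $\pi(n,s)\le3^{n/3}$ and $\sum_{s=0}^n\pi(n,s)<14\cdot3^{n/3}$.*

While $N\subseteq M$, a blocker cannot lie inside $N$. Hence each step changes at most one factor of $\prod_{u\in N}w_u$, and it does so without bias. The product is therefore a martingale. It starts at $1$, never exceeds $3^{n/3}$, and ends at $0$ unless the search succeeds.

**Example 5.2.** Let $U=\{a,b,c\}$, and let $\mathcal F$ consist of one singleton. Suppose that the first blocker is $\{a,b\}$ and the second is the surviving pair. With fair coins, $a$ survives with probability $1/4$. In merge search it enters the second round with weight $2$, so it survives with probability $\frac12\cdot\frac23=\frac13$, as do $b$ and $c$.

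For general $r$ we use the monotone local search of Fomin et al. [5], in the following form. Put each element in $M$ independently with probability $r/(2r-1)$. While the probe of $M$ returns a nonempty blocker, delete a uniformly random element of that blocker from $M$.

**Lemma 5.3** (after [5]). *This search makes at most $n+1$ probes. For every $N\in\mathcal F$, it stops at a member of $\mathcal F$ containing $N$ with probability at least $(2-1/r)^{-n}$.*

For $r=1$ the search is deterministic. For $r=2$ it has base $1.5$, which merge search improves.

### 5.2 The Optimal Number of Tests

Call a family $\mathcal A$ of subsets of $U$ *$r$-limit-free* if its members all have the same size and every non-member has a blocker for $\mathcal A$ of size at most $r$. The name refers to the limits of Håstad, Jukna and Pudlák [7]. Let $L_r(n)$ be the largest size of such a family on $n$ points.

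**Proposition 5.4.** *The function $L_r$ is nondecreasing, and $\gamma_r=\lim_n L_r(n)^{1/n}$ exists. A $2$-limit-free family of $s$-sets on $n$ points has at most $\pi(n,s)$ members. Moreover,*
$$3^{\lfloor n/3\rfloor}\le L_2(n)\le3^{n/3}\qquad\text{and}\qquad 2-O(1/r)\le\gamma_r\le2-1/r .$$

The upper bounds come from running the two searches on $\mathcal A$ itself. Each member is reached with a guaranteed probability, and these events are disjoint.

**Theorem 5.5.** *For all $k>r\ge1$,*
$$L_r(k-r)\ \le\ \tau_r(k)\ \le\ 2^r(k+1)\,L_r(k).$$
*A randomized tester with error at most $1/3$ needs at least $L_r(k-r)/3$ tests. For the first two arities,*
$$\tau_1(k)\le k+1\qquad\text{and}\qquad 3^{\lfloor(k-2)/3\rfloor}\le\tau_2(k)\le56\cdot3^{k/3}.$$

In particular, $\tau_r(k)=\gamma_r^{k+o(k)}$ for every fixed $r\ge2$.

For the upper bound, the tester always probes a largest set that no earlier reply has excluded. The probes of each size then form a limit-free family. For the lower bound, Lemma 3.2 hides one failing pattern inside a limit-free family. A database of any size eliminates at most one candidate.

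**Remark 5.6.** Traces are essential. If replies only say which tuples of $q(D)$ are missing from $q'(D)$, then a deterministic tester needs $2^{k-1}$ tests for $k\ge2$, already when $r=1$.

### 5.3 Running Time

Theorem 5.5 does not charge for the time spent choosing tests, and its lower bound does not cover algorithms that read $q'$. The next theorem addresses both points. Here $O^*$ hides factors polynomial in the input length.

**Theorem 5.7.** *Fix an output arity $r\ge2$.*

1. *If $q'$ has bounded treewidth, then containment is decided by a randomized algorithm with one-sided error, in polynomial space. The time is $O^*(3^{k/3})$ for $r=2$, and $O^*((2-1/r)^k)$ in general.*
2. *Suppose that containment for $q'$ of treewidth at most $r+2$ is decided in time $O^*(c^k)$, where $1<c<\gamma_r$. Then, for some $\delta>0$, satisfiability of arbitrary formulas over $\wedge,\vee,\neg$ with $m$ variables is decided in time $O^*((2-\delta)^m)$. This holds for deterministic and for randomized algorithms.*

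Since $\gamma_2=3^{1/3}$, the two parts meet for two columns. The reduction encodes each group of Boolean variables by a member of a fixed limit-free family. It starts from unrestricted formulas because subexponential algorithms have been reported for 3-SAT (see [12]). We know of no algorithm with a base below $2$ for unrestricted formulas.

**Corollary 5.8.** *For output arity one, containment with nulls is NP-complete, and it is in P when $q'$ has bounded treewidth. For every fixed output arity $r\ge2$, it is $\Pi_2^p$-complete.*

The NP bound of [17, Corollary 3.4] requires $k$ to be constant. Here $k$ is unrestricted.

## 6 Related Work

*Containment with nulls* was studied by Farré et al. [4], who proved it NP-complete for Boolean queries and $\Pi_2^p$-complete in general. The closest work is that of Sternbach and Cohen [17], whose Theorem 3.3 underlies our upper bounds. Using one containment mapping to choose the next case appears in the algorithm of Wei and Lausen [18] for safe negation. Our traces are a restricted form of where-provenance [1].

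*Monotone local search*, due to Fomin et al. [5], turns $r$-way branching into a search with base $2-1/r$. The base $3^{1/3}$ is classical for maximal independent sets [13] and for minimal models of 2-CNF formulas [11]. In those settings every constraint involves two elements, whereas a blocker may depend on the whole probed set. For example, Lemma 5.1 gives a randomized $O^*(3^{n/3})$ algorithm for CNF formulas of any width with at most two positive literals per clause. Take $M$ to be the set of false variables, and use the positive variables of a violated clause as the blocker.

*Moving weight* between two points that lie in no common member is the symmetrization method of Zykov [19] and of Motzkin and Straus [14], applied to hypergraphs by Frankl and Rödl [6]. That method also proves the upper bound on $L_2$. Unbiased pairwise transfers are familiar from dependent rounding [16]. Merge search combines the two ideas into an algorithm that needs no knowledge of the family.

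*Limits of set families* were used in [7] to prove depth-three circuit lower bounds. Our construction for large $r$ amounts to a bounded-width CNF with many models of one weight. Such formulas are the building blocks of shallow circuits for majority, the subject of recent work by Lecomte and Ramakrishnan [10], and we claim no priority for this ingredient. The *pruning argument* in Theorem 4.1 follows Selman's proof for P-selective sets [15] and its extensions to longer lists [8, 9].

## 7 Conclusion

Unless P = NP, the $2^k$ databases of Sternbach and Cohen are within a factor of two of the best worst-case bound for polynomial-time generators. Adaptive traced tests lower the count to $k+1$ for one output column and to $\Theta(3^{k/3})$ for two. For $r$ columns, they lower the base by $\Theta(1/r)$.

Several questions remain. We have not determined $\gamma_r$ exactly for any $r\ge3$. Our deterministic tester for two columns uses $O(3^{k/3})$ tests, but we achieve this base in running time only with randomness. Finally, we have not treated comparisons, where traces may shrink the families of [17] as well.

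## A Full Proofs

### A.1 Proofs for Section 3

**Proof of Lemma 3.1.** Let $V=C\cup M$, and let $h$ be the valuation whose trace is reported. For each row of $D_V$, fix an atom of $q$ that produces it.

Define a map $\phi$ from the variables of $q'$ to those of $q$. If $h(y)\neq\bot$, let $\phi(y)$ be the unique variable that $\theta_V$ maps to $h(y)$. If $h(y)=\bot$, then $y$ has one occurrence. Take the row to which $h$ maps its atom, and let $\phi(y)$ be the variable in the same column of the atom fixed for that row. Then $\phi$ maps atoms to atoms, and $h=\theta_V\circ\phi$. No join variable of $q'$ is mapped into $V\cup V_n$.

The trace determines
$$T=M\cap\{\phi(x'_i):\theta_V(x_i)=\bot\},$$
which has the stated size. Let $N\in[T,M]$. The valuation $\theta_{C\cup N}\circ\phi$ maps every atom of $q'$ into $D_{C\cup N}$. It nulls no join variable, because $N\subseteq M$.

It remains to check each output column $i$. If $\theta_V(x_i)\ne\bot$, then $\phi(x'_i)=x_i$. Otherwise $x_i\in C$, since head variables lie outside $V_n\cup U$. In that case $\phi(x'_i)\in V_n\cup C\cup T$, so $\theta_{C\cup N}$ nulls both $x_i$ and $\phi(x'_i)$. Hence $C\cup N$ passes, and $T$ is a blocker. ∎

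**Proof of Lemma 3.2.** The non-join variables of $q_U$ are exactly those of $W$, and each has position $(R,2)$. This is the only position of $x'_1$. It is also the only position of the join variable $y$ of an added leaf. Hence $V_t=W$ and $V_n=\emptyset$.

*Part 1.* If $\nu(x_i)\neq\bot$ for some $i$, take the proof tree of $F^+$ that ends in the leaf $(\emptyset,\{x_i\})$, with $T=\emptyset$ and any auxiliary assignment. Otherwise take the proof tree and auxiliary assignment by which $F$ accepts $N_\nu$ via $T$. Turn on the switches of the tree and turn off all others. The root evaluates to true.

Define $\phi$ by sending each Boolean variable of $q'_F$ to $\mathbf 0$ or $\mathbf 1$ according to its value. With $v_1,\dots,v_r$ as in the definition of the $T$-trace, set $\phi(t_i)=\ell_{v_i}$ and $\phi(x'_i)=v_i$. Send the triple $(f,f',y)$ belonging to $v\in J$ to $(\ell_v,\ell_v,v)$ if its switch is on, and to $(\mathbf 0,\mathbf 0,\mathbf 0)$ if it is off.

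At most one leaf that is on has a nonempty first component, and that component is $T$. So $\phi$ maps every atom of $q'_F$ to an atom of $q_U$. Each join variable of $q'_F$ goes to a join variable of $q_U$, or to some $v\in J$ of a leaf that is on. In both cases its image is non-null under $\nu$. Thus $\nu\circ\phi$ is a satisfying valuation.

If $T=\emptyset$, its output is clearly $\nu(\bar x)$. Otherwise $T\subseteq N_\nu$, and its output is $\bar\bot=\nu(\bar x)$. In both cases its trace is the $T$-trace of $\nu$.

*Part 2.* If $F$ accepts every set, then containment follows from Part 1. Conversely, assume containment, and let $N\subseteq U$. Over $D_{N\cup\{x_1,\dots,x_r\}}$, some satisfying valuation $h$ of $q'_F$ has output $\bar\bot$. Identify the non-null values of this database with variables of $q_U$. The gate atoms force $h$ to evaluate $F^+$ correctly, with value true.

Consider a leaf $(\{v_1<\dots<v_j\},J)$ whose switch has value $\mathbf 1$. For $i\le j$ we have $h(t_i)=\ell_{v_i}$. So $R(\ell_{v_i},\bot)$ is a row, and $v_i\in N$. For $v\in J$ we have $h(f)=\ell_v$ and $h(y)\ne\bot$, so $v$ is not nulled. The leaf is therefore not an added leaf, and it fires on $N$. Since $F$ is monotone in its rules, it accepts $N$.

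*Part 3.* Delete $t_1,\dots,t_r$. What remains is a tree of triangles, one per gate, together with pendant paths $z,f,y,f'$ and the isolated vertices $x'_i$. This graph has treewidth at most two. ∎

### A.2 Proofs for Section 4

For every database $D$ and every $\bar a\in q_U(D)$, let $\nu_{D,\bar a}$ be the lexicographically first satisfying valuation of $q_U$ with output $\bar a$. Let $\mathrm{pat}(D)$ be the pattern of $\nu_{D,\bar\bot}$, left undefined if $\bar\bot\notin q_U(D)$. For $A\subseteq U$, the specification
$$\mathrm{Diff}_A=\bigvee_{v\in U\setminus A}(\{v\},\emptyset)\ \vee\ \bigvee_{v\in A}(\emptyset,\{v\})$$
accepts exactly the sets other than $A$.

**Proof of Theorem 4.1.** *Upper bound.* Let $r=1$. For $C=\emptyset$ the output tuple has no null. By Lemma 3.1, if $U$ passes, then so does every subset of $U$. If $H=\emptyset$, the database $D_U$ therefore suffices. Otherwise we add the $2^{k-1}$ databases $D_{H\cup N}$ with $N\subseteq U$.

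*Lower bound.* It suffices to treat $r=1$. To raise the arity, add to both queries fresh head variables, each in an atom over its own fresh unary relation. This preserves $k$ and non-containment. Every counterexample to the padded pair is also a counterexample to the original pair.

Fix $U$ with $|U|=k-1$, and assume that the generator exists. Let $(\Phi_A)_{A\subseteq U}$ be any list of $2^{k-1}$ Boolean formulas in negation normal form. Then
$$F=\bigvee_{A\subseteq U}(\Phi_A\wedge\mathrm{Diff}_A)$$
is a specification. Run the generator on $(q_U,q'_F)$. Since $q_U$ is a fixed query, $\mathrm{pat}(D)$ is computable in polynomial time. The family has fewer than $2^{k-1}$ members, so we can find a set $B\subseteq U$ that is not $\mathrm{pat}(D)$ for any of them.

We claim that $\Phi_B$ is not the only satisfiable formula of the list. If it were, $F$ would accept exactly the sets other than $B$. By Lemma 3.2(2), containment would fail, so the family would contain a counterexample $D$. By Lemma 3.2(1), the missing answer would be $\bar\bot$, and $\mathrm{pat}(D)=B$. This contradicts the choice of $B$. Deleting $\Phi_B$ therefore preserves the existence of a satisfiable formula in the list.

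To decide whether a formula $\Phi$ is satisfiable, start from the list $(\Phi)$ and process its variables in turn. For a variable $e$, replace each entry $\Psi$ by $\Psi\wedge e$ and $\Psi\wedge\neg e$. While the list has at least $2^{k-1}$ entries, apply the deletion step to $2^{k-1}$ of them. The list always has fewer than $2^k$ entries, and it contains a satisfiable one exactly when $\Phi$ is satisfiable. At the end each entry fixes all variables and can be evaluated. Hence P = NP. ∎

### A.3 Proofs for Section 5.1

**Proof of Lemma 5.1.** Every step that does not stop removes one element from $M$, and the only possible blocker of $\emptyset$ is empty. So there are at most $n+1$ probes. The weights remain nonnegative integers with sum at most $n$.

Fix $N\in\mathcal F$, and let $Y=\prod_{u\in N}w_u$. Condition on the history up to and including a nonempty blocker $T$. If $Y=0$, then $Y$ stays $0$, because a zero weight never grows. If $Y>0$, then $N\subseteq M$, and so $T\not\subseteq N$.

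In the latter case, if $T\cap N=\emptyset$, then $Y$ is unchanged. Otherwise $T=\{u,v\}$ with $u\in N$ and $v\notin N$. The new weight of $u$ has expectation
$$(w_u+w_v)\cdot\frac{w_u}{w_u+w_v}=w_u,$$
and the other factors of $Y$ are unchanged. Every step thus preserves the expectation of $Y$, and its final value has expectation $1$.

If the search stops at an empty blocker, then no member of $\mathcal F$ is a subset of $M$, so $Y=0$. The final value is therefore positive only if the search stops at a member containing $N$. It is at most $\pi(n,|N|)$, which gives the probability bound.

For $\lambda\in\{3/2,\,4/3\}$ and every integer $j$, we have $j\le3\lambda^{j-3}$. Indeed, $3\lambda^{j-3}-j$ is convex and vanishes at two consecutive integers, namely $2,3$ for the first value and $3,4$ for the second. It follows that
$$\pi(n,s)\le3^s\lambda^{n-3s}=3^{n/3}\,(3/\lambda^3)^{s-n/3}.$$
For $s\ge n/3$, the choice $\lambda=3/2$ gives $\pi(n,s)\le 3^{n/3}(8/9)^{s-n/3}$. For $s<n/3$, the choice $\lambda=4/3$ gives $\pi(n,s)\le3^{n/3}(64/81)^{n/3-s}$. Both bounds are at most $3^{n/3}$. The two geometric series sum to at most $9+81/17<14$. ∎

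**Proof of Lemma 5.3.** The number of probes is bounded as before. If $N\subseteq M$ and $M\notin\mathcal F$, then the blocker has an element outside $N$. So the next deletion avoids $N$ with probability at least $1/r$. By induction on $|M\setminus N|$, a search at $M\supseteq N$ stops at a member containing $N$ with probability at least $r^{-|M\setminus N|}$.

Let $\beta=r/(2r-1)$, so that $1-\beta+\beta/r=\beta$. Averaging over the initial set gives a probability of at least
$$\beta^{|N|}(1-\beta+\beta/r)^{n-|N|}=\beta^n=(2-1/r)^{-n}.\qquad∎$$

### A.4 Proofs for Section 5.2

**Proof of Proposition 5.4.** *Products.* Let $\mathcal A_1,\mathcal A_2$ be $r$-limit-free on disjoint sets $U_1,U_2$. The unions $A_1\cup A_2$ with $A_i\in\mathcal A_i$ all have the same size. If $X$ is not such a union, then $X\cap U_i\notin\mathcal A_i$ for some $i$, and a blocker of $X\cap U_i$ is a blocker of $X$. Thus $L_r(n+n')\ge L_r(n)L_r(n')$. Since $L_r\ge1$, the function is nondecreasing, and $\gamma_r$ exists by Fekete's lemma.

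*Upper bounds.* Run either search with $\mathcal F=\mathcal A$. The only member containing $A\in\mathcal A$ is $A$ itself, and the events of stopping at different members are disjoint. For $r=2$, Lemma 5.1 gives $|\mathcal A|\le\pi(n,s)\le3^{n/3}$. In general, Lemma 5.3 gives $|\mathcal A|\le(2-1/r)^n$.

*Lower bound for $r=2$.* The three singletons of a three-element set are $2$-limit-free. The empty set is its own blocker, and a set of two or more points is blocked by any of its pairs. Products give $L_2(n)\ge3^{\lfloor n/3\rfloor}$.

*Lower bound for general $r\ge2$.* Let $b=\lfloor r/2\rfloor$, and let $I$ be the set of integers $j$ with $|j-b/2|\le\sqrt b/2$. Then $d=|I|\ge\sqrt b/2$. By Stirling's formula, there is an absolute constant $c_0>0$ with $\binom bj\ge c_02^b/\sqrt b$ for all $j\in I$.

Take $d$ disjoint blocks of $b$ points. Let $\mathcal A$ consist of the sets whose intersection sizes with the blocks are the elements of $I$, in some order. These sets all have the same size. A non-member $X$ has one intersection size outside $I$, or two equal intersection sizes. Let $T$ be the part of $X$ in these one or two blocks. Then $|T|\le r$, and every set in $[T,X]$ has the same defect. So $\mathcal A$ is $r$-limit-free. Using $d!\ge(d/3)^d$,
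$$|\mathcal A|=d!\prod_{j\in I}\binom bj\ \ge\ \Bigl(\frac{c_0}{6}\,2^b\Bigr)^{d}.$$
Products of copies of $\mathcal A$ give $\gamma_r\ge|\mathcal A|^{1/(bd)}\ge2(c_0/6)^{1/b}=2-O(1/r)$. ∎

**Proof of Theorem 5.5.** *Upper bounds.* We treat each of the at most $2^r$ families $\mathcal F_C$ separately, on $n\le k$ points. Call a set *cleared* if it lies in $[T,M]$ for an earlier probe $M$ with blocker $T$. Cleared sets are not in $\mathcal F_C$. Probe a largest uncleared set, until a member is found or all sets are cleared. No set is probed twice, and the sizes of the probes never increase.

Let $\mathcal A_s$ be the family of probes of size $s$, and suppose it is nonempty. We show that it is $r$-limit-free. Let $X\notin\mathcal A_s$. If $|X|\le s$, then $\emptyset$ is a blocker of $X$ for $\mathcal A_s$. If $|X|>s$, then $X$ lies in an interval $[T,M]$ cleared before the first probe of size $s$. All of $[T,X]$ was cleared with it, so $T$ is a blocker of $X$ for $\mathcal A_s$.

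The number of probes is thus $\sum_s|\mathcal A_s|\le(n+1)L_r(n)$. For $r=2$ it is at most $\sum_s\pi(n,s)<14\cdot3^{n/3}$, and there are at most four sets $C$.

For $r=1$, one probe of $U$ settles $\mathcal F_\emptyset$, because its blocker is empty by Lemma 3.1. If $H\neq\emptyset$, then $n=k-1$, and the search of Lemma 5.3 settles $\mathcal F_H$ deterministically with at most $k$ probes.

*Lower bounds.* Let $\mathcal A$ be a largest $r$-limit-free family on a set $U$ of $k-r$ points. Fix a blocker $T(X)$ of size at most $r$ for each non-member $X$. The rule $(T(X),U\setminus X)$ fires exactly on $[T(X),X]$. Hence
$$G_{\mathcal A}=\bigvee_{X\notin\mathcal A}\bigl(T(X),\,U\setminus X\bigr)$$
accepts exactly the non-members. Define
$$F_*=G_{\mathcal A}\vee(\emptyset,\emptyset),\qquad F_A=G_{\mathcal A}\vee\bigvee_{v\in A}(\emptyset,\{v\})\quad(A\in\mathcal A).$$
Then $F_*$ accepts every set. Since the members of $\mathcal A$ have equal size, $F_A$ accepts every set except $A$. By Lemma 3.2, containment holds for $F_*$ and fails for each $F_A$, and the tester receives the same input for all of them.

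Reply to a database $D$ as follows. For $\bar a\in q_U(D)$, let $\nu=\nu_{D,\bar a}$. If $\bar a=\bar\bot$ and $N_\nu\notin\mathcal A$, report the $T(N_\nu)$-trace of $\nu$. Otherwise report its $\emptyset$-trace. By Lemma 3.2(1), this reply is legal for $F_*$. It is also legal for $F_A$ unless $\mathrm{pat}(D)=A$, because $F_A$ accepts every other member of $\mathcal A$ via $\emptyset$.

With these replies, the runs on $F_*$ and $F_A$ coincide until the tester submits a database with $\mathrm{pat}(D)=A$. On $F_*$, a correct deterministic tester must therefore submit such a database for every $A\in\mathcal A$. Each database serves at most one $A$, so $\tau_r(k)\ge|\mathcal A|$.

For a randomized tester, the probabilities of answering "contained" on $F_*$ and on $F_A$ differ by at least $1/3$. On $F_*$ it therefore submits a database with pattern $A$ with probability at least $1/3$. Summing over $A$, its expected number of tests is at least $|\mathcal A|/3$. The explicit bound for $r=2$ follows from Proposition 5.4. ∎

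**Proof of Remark 5.6.** Take $|U|=k-1$, $F_*=(\emptyset,\emptyset)$, and $F_A=\mathrm{Diff}_A$ for every $A\subseteq U$. By Lemma 3.2(1), no tuple is ever missing for $F_*$, and none is missing for $F_A$ unless $\mathrm{pat}(D)=A$. As above, the tester must submit a separate database for each $A$. ∎

### A.5 Proofs for Section 5.3

**Proof of Theorem 5.7.** *Part 1.* Finding a valuation of $q'$ with a given output is a homomorphism problem with unary constraints: the head values are prescribed, and join variables avoid $\bot$. For bounded treewidth, dynamic programming solves it in polynomial time [3]. So each probe takes polynomial time.

For each $C\subseteq H$, run merge search $\lceil2\cdot3^{k/3}\rceil$ times if $r=2$. In general, run the search of Lemma 5.3 $\lceil2(2-1/r)^k\rceil$ times. Report non-containment if a failing set is found. If one exists, all runs miss with probability at most $\exp(-2)<1/3$.

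*Part 2.* Fix an $r$-limit-free family $\mathcal B$ on $b$ points with $g=\lfloor\log_2|\mathcal B|\rfloor\ge1$, and a surjection $\mathcal B\to\{0,1\}^g$. Let $\Phi(\bar p,\bar e)$ be a formula in negation normal form, where $\bar p$ has $m$ variables. Split $\bar p$ into $\lceil m/g\rceil$ groups of at most $g$ variables. Give each group a block $B$ of $b$ points, carrying a copy $\mathcal B_B$ of $\mathcal B$. Through the surjection, each member of $\mathcal B_B$ encodes an assignment to the group. Let $U$ be the union of the blocks.

Obtain $\widehat\Phi$ from $\Phi$ as follows. Replace each literal over $\bar p$, with block $B$, by the disjunction of the rules $(\emptyset,B\setminus A)$ over those $A\in\mathcal B_B$ that make the literal true. With $T(X)$ a blocker of $X$ for $\mathcal B_B$ of size at most $r$, set
$$F=\widehat\Phi\ \vee\ \bigvee_B\ \bigvee_{X\subseteq B,\ X\notin\mathcal B_B}\bigl(T(X),\,B\setminus X\bigr).$$
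This is a specification of polynomial size, with auxiliary variables $\bar e$.

The second part of $F$ accepts $N$ exactly when $N\cap B\notin\mathcal B_B$ for some block. Every other $N$ encodes an assignment to $\bar p$, and every assignment is encoded. For such an $N$, the rule $(\emptyset,B\setminus A)$ fires exactly when $N\cap B=A$, because the members have equal size. By Lemma 3.2,
$$q_U\subseteq_\bot q'_F\iff\forall\bar p\,\exists\bar e\ \Phi,\qquad k=r+b\lceil m/g\rceil.\tag{1}$$

Now let $\bar e$ be empty. Then (1) decides whether $\Phi$ is a tautology, and $q'_F$ has treewidth at most $r+2$. For a largest family $\mathcal B$ we have $2^{g/b}\ge(L_r(b)/2)^{1/b}$, and the right side tends to $\gamma_r>c$. We can therefore fix $b$ so that $c^{b/g}=2-\delta$ for some $\delta>0$. The assumed algorithm decides tautology, and hence satisfiability, in time $O^*((2-\delta)^m)$. ∎

**Proof of Corollary 5.8.** For $r=1$, guess the at most $k+1$ valuations reported in a run of the tester in which every test passes, and verify the run. Such a run exists exactly when containment holds, so the problem is in NP. For bounded treewidth, the valuations can be computed in polynomial time.

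For NP-hardness, take $|U|=1$ and let $F$ be a Boolean formula without rules. By Lemma 3.2(2), containment holds exactly when $F$ is satisfiable.

For $r\ge2$, let $\mathcal B$ be the three singletons of a three-element set. Then (1) is a polynomial-time reduction from $\forall\exists$-satisfiability. Membership in $\Pi_2^p$ is shown in [4]. ∎
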